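# Private Multi-Group Learning: A Tight Trade-off between Time and Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-group learner must compete with the best hypothesis on every group of mass at least $\gamma$. We show that, under differential privacy, the number of examples this takes depends on the running time. In exponential time, about $1/\gamma$ examples suffice to learn a decision list. If one-way functions exist, polynomial time requires $\gamma^{-3/2+o(1)}$ examples under approximate privacy and $\gamma^{-2+o(1)}$ under pure privacy, and both exponents are attained. In particular, Shaky Prepend is optimal among efficient private learners of decision lists. Allowing other predictors removes the gap under approximate privacy. Under a planted-subgraph conjecture, the gap persists under pure privacy, whatever the learner outputs.

## 1 Introduction

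Models trained on medical or financial records must often protect individual records while remaining accurate on small subpopulations. For one subpopulation of mass $\gamma$, the two requirements fit together well: the sample size grows like $1/\gamma$, with or without privacy. This paper studies the cost of serving many overlapping subpopulations with one predictor.

In *multi-group learning* (Rothblum and Yona, 2021), the predictor must be within $\alpha$ of the best hypothesis in $\mathcal H$ on each group in $\mathcal G$. The Prepend algorithm (Tosh and Hsu, 2022) builds a decision list by repeatedly placing an improving group–hypothesis pair at the front. Zhang, Hsu and Balakrishnan (2026) add noise to obtain the differentially private Shaky Prepend. Privacy yields generalization, which improves the rate from $n^{-1/3}$ to $n^{-2/5}$.

Their algorithm makes about $1/(\alpha\gamma)$ updates and pays for each through privacy composition. That payment produces the exponent $2/5$. It also makes the sample size grow like $\gamma^{-3/2}$. We show that the payment is statistically unnecessary but computationally unavoidable. For small constant accuracy and constant $\epsilon$, the sample complexities are as follows, up to logarithmic and $\gamma^{o(1)}$ factors.

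| Time and output | Pure privacy | Approximate privacy |
|---|---|---|
| Exponential time, decision list | $\gamma^{-1}$ | $\gamma^{-1}$ |
| Polynomial time, decision list | $\gamma^{-2}$ | $\gamma^{-3/2}$ |
| Polynomial time, any predictor | between $\gamma^{-4/3}$ and $\gamma^{-2}$ | $\gamma^{-1}$ |

Our contributions, with the assumptions they use, are the following.

**1. We determine the polynomial-time sample complexity of private multi-group decision lists.** The lower bounds in the second row assume only one-way functions (Theorem 1). They hold when the groups are the coordinates of a Boolean vector and the hypotheses are the two constants. It follows that no efficient learner of decision lists can make both its error and its privacy parameter polynomially smaller than $n^{-2/5}$ (Corollary 1).

**2. We obtain the whole time–sample curve under pure privacy.** For each $a\in(0,1)$, time $\exp(\gamma^{-a})$ allows $\gamma^{-(2-a)}$ examples (Theorem 4). This is optimal given nearly exponentially secure hash functions of nearly linear size (Theorem 2).

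**3. We separate pure from approximate privacy for unrestricted predictors.** Under approximate privacy, logarithmically many lists achieve $\widetilde O(1/\gamma)$ examples in polynomial time (Theorem 5). Under pure privacy, every efficient learner needs $\gamma^{-4/3+o(1)}$ (Theorem 3). This last bound rests on a less standard planted-subgraph conjecture, which we support with a lower bound against low-degree polynomials.

### 1.1 Related Work

**Multi-group learning.** Decision-list updates appear in Tosh and Hsu (2022) and Globus-Harris et al. (2022). Without privacy, Tosh and Hsu obtain near-optimal rates with a randomized predictor. Recent work gives one-inclusion learners (Bergam et al., 2026) and oracle-efficient deterministic predictors (Okoroafor, 2026), the latter building on Noarov and Roth (2026). Our starting point is the private algorithm of Zhang et al. (2026), which adapts the Shaky Ladder of Hardt (2017).

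**Computational barriers to privacy.** Dwork et al. (2009) and Ullman and Vadhan (2011) show that private synthetic data is hard to generate, because an efficient algorithm can only copy cryptographic witnesses from its input. We borrow that idea, along with Ullman and Vadhan's use of probabilistically checkable proofs (PCPs). We also use the fingerprinting method (Ullman, 2013; Bun et al., 2014) and the packing method (Hardt and Talwar, 2010). The new difficulty is that our problem is solvable by greedy descent on every distribution. The construction must force every approximate local optimum to contain the witnesses, with almost no loss in parameters. Other barriers to private learning use order-revealing encryption (Bun and Zhandry, 2016) or reductions through robust estimation (Georgiev and Hopkins, 2022).

**Private selection and accounting.** Our first algorithm uses the exponential mechanism (McSherry and Talwar, 2007). Our second charges a record only for updates that involve it, an idea developed by Gupta et al. (2010), Kaplan et al. (2021), and Cohen and Lyu (2023).

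### 1.2 Paper Outline

Section 2 gives the setting and tools. Section 3 presents the lower bounds and Section 4 the algorithms. Appendix A contains complete proofs.

## 2 Background

### 2.1 Setting and Notation

Let $\mathcal G$ be a finite family of groups $g:\mathcal X\to\{0,1\}$, let $\mathcal H$ be a finite hypothesis class, and put $N=|\mathcal G||\mathcal H|$. The loss $\ell$ takes values in $[0,1]$. For a distribution $\mathcal D$, write $P(g)$ for the mass of $g$, $L(f)$ for the risk of $f$, and $L(f\mid g)$ for its conditional risk. A subscript $n$ denotes the empirical version on $n$ i.i.d. examples.

A predictor $f$ is *$(\alpha,\gamma)$-accurate* if
$$L(f\mid g)\le\min_{h\in\mathcal H}L(h\mid g)+\alpha\qquad\text{whenever }P(g)\ge\gamma .$$
A learner is $(\alpha,\gamma)$-accurate if, for every $\mathcal D$, it returns such a predictor with probability at least $2/3$. Throughout, $\alpha,\gamma\in(0,1]$ and
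$$\tau:=\alpha\gamma .$$

The predictor $[g,h,f]$ equals $h$ on $g$ and $f$ elsewhere. A *decision list* is obtained from a default hypothesis by iterating this operation with pairs in $\mathcal G\times\mathcal H$. A *list learner* outputs such a list, of any length. Define
$$\operatorname{gap}(f;g,h):=P(g)\bigl(L(f\mid g)-L(h\mid g)\bigr)=L(f)-L([g,h,f]).$$

Our lower bounds concern the *Boolean problem in dimension $d$*. Here $\mathcal X=\{0,1\}^d$, the groups are $g_j(x)=x_j$, the hypotheses are the constants $0$ and $1$, and the loss is zero-one. The *size* of a learner is the size of a randomized Boolean circuit implementing it, inputs included.

### 2.2 Differential Privacy

An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$ for all events $E$ and all samples $S,S'$ differing in one example. Privacy is *pure* when $\delta=0$, written $\epsilon$-DP, and *approximate* otherwise. We always assume $0<\epsilon\le1$, and we put
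$$\epsilon_0=\min\{\epsilon,\alpha/12\},\qquad\delta_0=\min\{\delta,\tau/160\}.$$

The first lemma is a version of the transfer arguments of Bassily et al. (2016) and Feldman and Steinke (2017). The second is a form of group privacy.

**Lemma 1 (Generalization).** *Let $f$ be the output of an $(\epsilon_0,\delta_0)$-DP algorithm on $n\ge320\ln(N+1)/(\epsilon_0\tau)$ examples. With probability at least $0.9$, all $(g,h)$ with $P(g)\ge\gamma$ satisfy*
$$\operatorname{gap}(f;g,h)\le\operatorname{gap}_n(f;g,h)+\alpha P(g)/2 .$$

**Lemma 2 (Coupled Samples).** *Let $\mathcal A$ be $(\epsilon,\delta)$-DP. Let samples $S,S'$ and a set $E$ of outputs be jointly random and independent of its coins. If $S$ and $S'$ differ in at most $B\sim\operatorname{Bin}(n,\pi)$ positions, then*
$$\Pr[\mathcal A(S)\in E]\le e^{4\epsilon\pi n}\Pr[\mathcal A(S')\in E]^{1/2}+e^{8\epsilon\pi n}\delta/\epsilon .$$

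### 2.3 Fingerprinting Codes and Computational Hardness

A string $z$ is *consistent* with strings $u^1,\dots,u^r$ if it agrees with them at every coordinate where they all agree.

**Fact 1 (Tardos, 2008; see Bun et al., 2014).** *There is a constant $C_0$ such that, for $r\ge2$ and $k\ge C_0r^2\ln r$, there are jointly random strings $u^1,\dots,u^r\in\{0,1\}^k$ and a map $\operatorname{Trace}:\{0,1\}^k\to[r]\cup\{\bot\}$ with the following properties.*

- *If any randomized procedure computes $z$ from the strings, the probability that $z$ is consistent and $\operatorname{Trace}(z)=\bot$ is at most $r^{-4}$.*
- *If the procedure is not given $u^i$, then $\Pr[\operatorname{Trace}(z)=i]\le r^{-4}$.*

**Fact 2 (PCP Theorem, Witness Form).** *There are constants $\Delta\ge2$ and $\rho\in(0,1)$, a function $m_0(\sigma)=\sigma^{1+o(1)}$, and three polynomial-time algorithms as follows. Let $C$ be a circuit of size at most $\sigma$, and let $m\ge m_0(\sigma)$ be given in unary.*

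- *The first builds a graph $\Gamma$ on $[3m]$ with all degrees in $[2,\Delta]$.*
- *The second encodes any satisfying input of $C$ as an independent set of size $m$.*
- *The third decodes any independent set of size at least $(1-\rho)m$ to a satisfying input.*

This is the PCP theorem (Arora et al., 1998) with efficient encoding and decoding, the form used by Ullman and Vadhan (2011). Near-linear size is due to Ben-Sasson and Sudan (2008) and Dinur (2007), and only Theorem 2 needs it. To pass from a gap 3-CNF to the graph, bound the number of occurrences of each variable (Papadimitriou and Yannakakis, 1991), make a triangle for each clause, and join opposite literals. Disjoint copies and isolated triangles give any larger $m$, at the cost of halving $\rho$.

A polynomial-time function $\phi$ is *one-way* if, for every $c$ and all large $b$, no circuit of size $b^c$ finds a preimage of $\phi(w)$ with probability above $b^{-c}$, where $w$ is uniform in $\{0,1\}^b$.

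## 3 Lower Bounds: Construction and Guarantees

At a high level, we embed $k$ independent-set problems in one distribution, together with a small region that they all share. Examples in the shared region carry hints that guide greedy descent to the solutions. An accurate list must solve every problem whose hint is always present. An efficient learner cannot solve a problem whose hint is absent. Its list therefore reveals which hints it saw.

**The hard distribution.** Let $\Gamma_1,\dots,\Gamma_k$ be graphs on $[3m]$ with degrees in $[2,\Delta]$. Let $W_t$ be an independent set of size $m$ in $\Gamma_t$. Let $Q$ be any distribution on $u\in\{0,1\}^k$, and put $p_t=Q(u_t=1)$. The parameters are
$$\theta=\frac{\rho}{20\Delta},\qquad\alpha_0=\frac{\theta}{120\Delta},\qquad\mu=\frac{4\tau}{\theta},\qquad m^*=\Bigl(1-\frac\rho2\Bigr)m,\qquad k=\Bigl\lfloor\frac{\theta}{560\Delta m\tau}\Bigr\rfloor .$$
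We assume $\alpha\le\alpha_0$, $\gamma\le1/2$ and $k\ge1$.

There is a *pick* group $A_{t,v}$ for each $t\in[k]$ and $v\in[3m]$, a *reset* group $R_t$ for each $t$, and one *finish* group $F$. An example's feature vector records which groups contain it. To draw from $\mathcal D_Q$, draw a fresh $u\sim Q$ and select each cell below with probability $\mu$ times its weight.

| Cell | Weight | Label | Groups containing the example |
|---|---|---|---|
| edge $\{v,v'\}$ of $\Gamma_t$ | $1$ | 1 | $R_t$, $A_{t,v}$, $A_{t,v'}$ |
| vertex $v$ of $\Gamma_t$ | $\deg_t(v)-1$ | 0 | $R_t$, $A_{t,v}$ |
| toll $v$ | $1-\theta$ | 0 | $F$; $R_t$ and $A_{t,v}$ for every $t$ |
| hint $v$ | $1$ | 0 | $F$; every $R_t$; each $A_{t,v}$ with $u_t=1$ and $v\notin W_t$ |
| demand | $2m$ | 1 | $F$; each $R_t$ with $u_t=0$ |
| balance | $3m(2-\theta)-m^*$ | 1 | $F$; every $R_t$ |
| anchor of $A_{t,v}$ | $6\Delta$ | 1 | $A_{t,v}$ |
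| anchor of $R_t$ | $20\Delta m$ | 0 | $R_t$ |
| anchor of $F$ | $20\Delta m$ | 1 | $F$ |

The total weight is at most $70\Delta mk$, so these cells have probability at most $1/2$. With a further probability $\gamma$, the example lies in all of the above groups and has a uniform label. With the remaining probability, it lies in no group and has label $0$.

There are at most $5mk\le1/\tau$ groups, each of mass at least $\gamma$. Unused coordinates are zero. Only the hint and demand cells depend on $u$ or on the sets $W_t$. Their total probability is
$$\pi=5m\mu=O(m\tau).$$

This distribution gives our main result.

**Theorem 1.** *Suppose that one-way functions exist. For all $\kappa,c>0$ there is $\tau_0>0$ such that the following holds whenever $\alpha\le\alpha_0$, $\gamma\le1/2$, $\tau\le\tau_0$ and $d\ge1/\tau$. Let $\mathcal A$ be an $(\alpha,\gamma)$-accurate list learner of size at most $\tau^{-c}$ for the Boolean problem, using $n$ examples.*

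1. *If $\mathcal A$ is $(\epsilon,\delta)$-DP with $\delta\le\epsilon\sqrt\tau$, then $n\ge\tau^{-3/2+\kappa}/\epsilon$.*
2. *If $\mathcal A$ is $\epsilon$-DP, then $n\ge\tau^{-2+\kappa}/\epsilon$.*

Theorem 4 matches both bounds when $\epsilon=O(\alpha)$. This range includes constant accuracy, as well as the tuning used for Shaky Prepend. We sketch the argument here and give the details in Appendix A.2.

*Proof sketch.* **Structure of accurate lists.** The picks placed before $R_t$ describe a set of vertices of $\Gamma_t$. Suppose that some reset precedes $F$. The hints then force the graph of the first reset to be almost solved. By that point, so much toll has been paid that moving $F$ to the front is an improvement. Hence $F$ precedes every reset. In that position, any unsolved graph with $p_t=1$ makes its own reset an improvement.

**Lemma 3 (Accurate Lists Contain Solutions).** *There is a polynomial-time procedure with the following property for every $Q$. Given $\Gamma_t$ and a list that is $(\alpha,\gamma)$-accurate for $\mathcal D_Q$, it returns an independent set of size at least $(1-\rho)m$ whenever $p_t=1$.*

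**What an efficient learner reveals.** Take $\kappa<1$ without loss of generality, and set $m=\lceil\tau^{-\kappa/3}\rceil$. Draw independent uniform inputs $w_1,\dots,w_k$ to a one-way function $\phi$. Their length is $b=\lfloor\tau^{-\kappa'}\rfloor$, where $\kappa'>0$ is small enough that Fact 2 applies with this $m$ to the circuit testing $\phi(w)=\phi(w_t)$. Let $\Gamma_t$ be the resulting graph and $W_t$ the encoding of $w_t$. Given a list, set $z_t=1$ if Lemma 3 followed by decoding produces a preimage of $\phi(w_t)$, and $z_t=0$ otherwise.

**Lemma 4 (Consistency).** *Let $Q$ be uniform on a fixed multiset of at most $1/\tau$ strings. If $\mathcal A$ is run on $\mathcal D_Q$, then $z$ is consistent with those strings with probability at least $2/3-\tau$. The probability includes the choice of the $w_t$.*

**The cost in privacy.** About $\pi n$ examples carry information about $Q$. Consistency requires $\epsilon\pi n\gtrsim\sqrt{k/\ln k}$ under approximate privacy and $\epsilon\pi n\gtrsim k$ under pure privacy. Substituting $k\asymp1/\pi\asymp1/(m\tau)$ gives the theorem. ∎

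**Remark 1.** An unbounded learner can ignore the hints. It finds a maximum independent set in each graph and lists those picks, then $F$, then the resets, then the other picks. With each group given its anchor's label, this list is accurate for every $Q$.

**Corollary 1.** *Suppose that one-way functions exist, and fix $\kappa,c>0$. For large $n$, every $(\alpha,1/2)$-accurate, $(\epsilon,1/n)$-DP list learner of size at most $n^c$, using $n$ examples in dimension $n$, satisfies*
$$\max\{\alpha,\epsilon\}\ge n^{-2/5-\kappa}.$$

The generalization bound that privacy supplies is of order $\epsilon$. Thus that method of analysis cannot improve the exponent of Shaky Prepend for any efficient list learner. The corollary places no restriction on non-private learners.

### 3.1 Between Polynomial and Exponential Time

For longer running times we use a quantitative hardness assumption. Ideal-lattice hashing (Lyubashevsky and Micciancio, 2006) is a candidate for satisfying it.

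**Assumption 1.** There are efficiently samplable circuits $\phi:\{0,1\}^{2b}\to\{0,1\}^b$ of size $b^{1+o(1)}$ with the following property. For every $c<1$ and all large $b$, no circuit of size $2^{b^c}$, given $\phi$ and a uniform $w$, finds $w'\ne w$ with $\phi(w')=\phi(w)$ with probability above $2^{-b^c}$.

**Theorem 2.** *Under Assumption 1, fix $a\in(0,1)$ and $\kappa>0$. Let $\alpha,\gamma,d$ be as in Theorem 1, with $\tau$ sufficiently small. Every $(\alpha,\gamma)$-accurate $\epsilon$-DP list learner of size at most $\exp(\tau^{-a})$ uses*
$$n\ge\tau^{-2+a+\kappa}/\epsilon .$$

### 3.2 Arbitrary Predictors

We next allow the learner to output any circuit, possibly randomized, as its predictor. The hardness now comes from finding many sets with an unusually small union.

Fix $\kappa\in(0,1/3)$. For a small $q>0$, put
$$n=\lfloor q^{-4/3+\kappa}\rfloor,\qquad d=\lceil q^{-3}\rceil,\qquad\pi=q^{1/3},\qquad\sigma=q^2/400 .$$
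The *null* distribution on $n\times d$ binary matrices has i.i.d. $\operatorname{Ber}(q)$ entries. In the *planted* distribution, each row is independently *core* with probability $\pi$, and each column is independently *hidden* with probability $\sigma$. Given these choices, the entries are independent. A hidden column is $\operatorname{Ber}(q/\pi)$ on core rows and zero elsewhere. All other entries are $\operatorname{Ber}(q)$.

**Conjecture 1.** For every $\kappa\in(0,1/3)$, every $c$ and all small $q$, no circuit of size $q^{-c}$ distinguishes these distributions with advantage $1/2$.

Assumptions of this type appear in Applebaum et al. (2010), Arora et al. (2010), and Chlamtáč et al. (2017). We do not know how to derive our parameter regime from theirs. The next proposition is evidence for the conjecture.

**Proposition 1.** *The means of any polynomial of degree at most $q^{-\kappa/2}$ under the two distributions differ by at most $O(\sqrt q)$ times its null standard deviation.*

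**Theorem 3.** *Assume Conjecture 1, and fix $\kappa\in(0,1/3)$ and $c>0$. For small $\gamma$, put $q=3\gamma$. Every $(1/20,\gamma)$-accurate $1$-DP learner of size at most $\gamma^{-c}$ for the Boolean problem in dimension $d+1$ uses more than $q^{-4/3+\kappa}$ examples, whatever form its predictor takes.*

## 4 Upper Bounds: Algorithms and Guarantees

Our first algorithm prepends up to $s$ rules in each private step. In this section, $h_0$ is any fixed hypothesis, and $\widetilde O$ hides factors polylogarithmic in $N$, $1/\tau$, $1/\epsilon$ and, for approximate privacy, $1/\delta$.

**Algorithm 1: Lookahead Prepend**

1. Set $T=\lceil16/(s\tau)\rceil$, $\Lambda=2\ln(20NT)$ and $f=h_0$.
2. Repeat at most $T$ times:
   - Draw a block $B\in\bigcup_{j=0}^s(\mathcal G\times\mathcal H)^j$ with probability proportional to $\exp\bigl(-8\Lambda L_n([B,f])/\tau-\Lambda|B|\bigr)$.
   - Set $f\leftarrow[B,f]$. If $|B|<s$, stop.
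3. Return $f$.

**Theorem 4.** *For any bounded loss and integer $1\le s\le\lceil16/\tau\rceil$, Algorithm 1 runs in time $N^s\operatorname{poly}(n,1/\tau)$. It is $(\alpha,\gamma)$-accurate and private with*
$$n=\widetilde O\Bigl(\frac{T}{\tau\min\{\alpha,\epsilon\}}\Bigr)\ \text{ for }\epsilon\text{-DP},\qquad n=\widetilde O\Bigl(\frac{\sqrt T}{\tau\min\{\alpha,\epsilon\}}\Bigr)\ \text{ for }(\epsilon,\delta)\text{-DP}.$$

Taking $s=1$ gives the exponents of Theorem 1. For $N=\operatorname{poly}(1/\tau)$, taking $s\asymp\tau^{-a}/\ln(1/\tau)$ gives the exponent of Theorem 2. Taking $s=\lceil16/\tau\rceil$ gives $\widetilde O\bigl(1/(\gamma\alpha^2)+1/(\gamma\alpha\epsilon)\bigr)$, the usual cost of learning on a single group.

**Remark 2.** Shaky Prepend also attains the approximate-privacy bound for $s=1$, when started from a fixed hypothesis. Take its threshold of order $\tau$ and its noise smaller by a logarithmic factor. It then makes $O(1/\tau)$ updates and has privacy parameter $\widetilde O(\tau^{-3/2}/n)$ (Zhang et al., 2026), so Lemma 1 applies.

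### 4.1 A Layered Variant

Theorem 1 exploits a region that belongs to many updated groups. A slightly more general predictor can treat such regions separately. It keeps several lists and uses the first one in which fewer than $K$ rules apply to $x$.

**Algorithm 2: Layered Prepend**

1. Set $K=\lceil16/\alpha\rceil$, $J=\lfloor\log_2n\rfloor+1$, $\lambda=\tau n/(6J)$, $\eta=\epsilon_0/\bigl(60\ln(1/\delta_0)\sqrt{2KJ}\bigr)$ and $X_1=\mathcal X$.
2. For $j=1,\dots,J$:
   - Set $f_j=h_0$. At all times, $Z_j$ denotes the points of $X_j$ that lie in the groups of fewer than $K$ rules of $f_j$, counting repetitions.
   - Scan the pairs $(g,h)$. For each, draw fresh logistic noise $\xi$ of scale $1/\eta$ and test whether
   $$\sum_{i:\,x_i\in Z_j\cap g}\Bigl(\ell(f_j(x_i),y_i)-\ell(h(x_i),y_i)-\frac\alpha8\Bigr)+\xi\ge\lambda .$$
   - If a test accepts, set $f_j\leftarrow[g,h,f_j]$ and begin a new scan.
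   - After a scan with no acceptance, or after $n$ scans, set $X_{j+1}=X_j\setminus Z_j$ and end the layer.
3. Predict with $f_j$ on $Z_j$, and with $h_0$ on $X_{J+1}$.

**Theorem 5.** *For any bounded loss and $\delta>0$, Algorithm 2 is $(\epsilon,\delta)$-DP and runs in time $\operatorname{poly}(n,N)$. It is $(\alpha,\gamma)$-accurate with*
$$n=\widetilde O\Bigl(\frac{1}{\gamma\,\alpha^{3/2}\min\{\alpha,\epsilon\}}\Bigr).$$

## 5 Conclusion

If one-way functions exist, efficient private learners of decision lists must pay the full composition cost of greedy updating. Unbounded learners pay none of it. The following questions are not settled here.

**Unrestricted predictors under pure privacy.** Our conditional bounds leave the exponent of $1/\gamma$ between $4/3$ and $2$. It would also be valuable to base Theorem 3 on a standard assumption.

**Approximate privacy.** We do not know whether the curve of Theorem 4 is optimal at intermediate running times. Nor do we know whether the extra factor $\alpha^{-1/2}$ in Theorem 5 is needed.

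## A Missing Proofs

### A.1 Missing Proofs in Section 2

**Proof of Lemma 1.** Index the pairs $(g_j,h_j)$ by $j\in[N]$, and let
$$q_j(x,y)=g_j(x)\bigl(\ell(f(x),y)-\ell(h_j(x),y)\bigr).$$
Add an index $0$ with $q_0=g_0=0$. Writing $P$ and $P_n$ for population and sample averages, put $U_j=(P-P_n)q_j-\alpha P(g_j)/4$.

For the analysis, draw $\hat\jmath$ with probability proportional to $\exp(\epsilon_0nU_j/4)$. Given $f$, each $U_j$ has sensitivity $2/n$, so $(f,\hat\jmath)$ is $(2\epsilon_0,\delta_0)$-DP. The utility bound of the exponential mechanism gives
$$\mathbb E\max_jU_j\le\mathbb EU_{\hat\jmath}+\frac{4\ln(N+1)}{\epsilon_0n}.$$

Let $q^+$ and $q^-$ be the positive and negative parts of $q_{\hat\jmath}$. Exchanging one example with a fresh one shows that
$$\mathbb EPq^+\le e^{2\epsilon_0}\,\mathbb EP_nq^++\delta_0,\qquad\mathbb EP_nq^-\le e^{2\epsilon_0}\,\mathbb EPq^-+\delta_0 .$$
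Since $|q_j|\le g_j$ and $e^{2\epsilon_0}-1\le3\epsilon_0\le\alpha/4$, these imply $\mathbb EU_{\hat\jmath}\le2\delta_0$. Hence $\mathbb E\max_jU_j\le\tau/40$.

The maximum is nonnegative, so by Markov's inequality it is at most $\tau/4$ with probability at least $0.9$. Finally, $\tau\le\alpha P(g)$ when $P(g)\ge\gamma$. ∎

**Proof of Lemma 2.** Condition on $S,S',E$ and $B$, and let $p,p'$ be the two conditional probabilities. Group privacy gives
$$p\le e^{\epsilon B}p'+Be^{\epsilon B}\delta\le e^{\epsilon B}p'+e^{2\epsilon B}\delta/\epsilon .$$
Since $\epsilon\le1$, we have $\mathbb Ee^{2\epsilon B}\le\exp(\pi n(e^{2\epsilon}-1))\le e^{8\epsilon\pi n}$. Take expectations, using Cauchy–Schwarz and $(p')^2\le p'$. ∎

### A.2 Missing Proofs in Section 3

**Proof of Lemma 3.** Delete rules on unused coordinates and keep only the first occurrence of each group. Add every missing group at the end, with the default label. This leaves the predictor $f$ unchanged on the support of $\mathcal D_Q$, and each group now occurs exactly once.

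For a set of examples, let $\nu$ be its mass with label $1$ minus its mass with label $0$, divided by $\mu$. Then
$$\operatorname{gap}(f;g,1)=\mu\,\nu(g\cap\{f=0\}),\qquad\operatorname{gap}(f;g,0)=-\mu\,\nu(g\cap\{f=1\}).$$
The uniformly labeled examples contribute nothing to $\nu$. Define the *gain* of $g$ as $\operatorname{gap}(f;g,h)/\mu$, where $h$ is the label of its anchor.

Excluding its anchor, a pick has cell weight at most $2\Delta+1\le3\Delta$. Excluding its anchor, a reset or $F$ has cell weight at most $4.5\Delta m+11m\le10\Delta m$. Accuracy bounds each gain by $\alpha P(g)/\mu$. Therefore
$$\text{gain}(A_{t,v})\le\frac\theta4+9\Delta\alpha\le\frac\theta2,\qquad\text{gain}(R_t),\ \text{gain}(F)\le\frac\theta4+30\Delta m\alpha\le\frac{\theta m}2.\tag{1}$$

*Step 1: every group carries its anchor's label.* Otherwise $f$ is wrong on that anchor. The gain would then be at least $3\Delta$ for a pick, or $10\Delta m$ for another group, contradicting (1).

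Let $I_t=\{v:A_{t,v}\text{ precedes }R_t\}$, and let $e(I_t)$ count the edges of $\Gamma_t$ inside $I_t$. Among the edge and vertex cells of $\Gamma_t$, we have $f=1$ exactly on the edges meeting $I_t$ and the vertices in $I_t$. Their total $\nu$-measure is
$$V_t=\Bigl(\sum_{v\in I_t}\deg_t(v)-e(I_t)\Bigr)-\sum_{v\in I_t}(\deg_t(v)-1)=|I_t|-e(I_t).$$
Note also that the toll, hint and balance cells together have $\nu$-measure $-m^*$.

*Step 2: $F$ precedes every reset.* Suppose instead that $R_t$ comes first among $F,R_1,\dots,R_k$. Only picks precede it. Thus $f=0$ on the balance cell and on the part of the demand cell where $u_t=0$.

Let $\Pi$ be the total weight of toll and hint examples on which $f=1$. The picks in $I_t$ alone give
$$\Pi\ge(1-\theta)|I_t|+p_t|I_t\setminus W_t|.\tag{2}$$

The gain of $F$ is at least $\Pi-m^*+2m(1-p_t)$. By (1),
$$\Pi+2m(1-p_t)\le m^*+\theta m/2\le m.\tag{3}$$
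In particular, $p_t\ge1/2$.

The gain of $R_t$ is $\Pi-V_t$, so $\Pi\le|I_t|+\theta m/2$. Combining this with (2) and $|I_t|\le3m$ gives
$$|I_t\setminus W_t|\le7\theta m .$$

Suppose that some $v\in W_t\setminus I_t$ has no neighbor in $I_t$. Then $f=0$ on all its edge cells. Also, $A_{t,v}$ contains no hint examples, because $v\in W_t$. Its gain is therefore at least
$$\deg_t(v)-(\deg_t(v)-1)-(1-\theta)=\theta,$$
contradicting (1).

So every vertex of $W_t\setminus I_t$ has a neighbor in $I_t$. That neighbor lies outside $W_t$, since $W_t$ is independent. Hence $|W_t\setminus I_t|\le7\Delta\theta m$, and (2) gives
$$\Pi\ge(1-\theta)(1-7\Delta\theta)m\ge(1-\theta-7\Delta\theta)m .$$
With (3), this implies $\rho/2\le(7\Delta+3/2)\theta$. That is false for $\theta=\rho/(20\Delta)$.

*Step 3: extracting the solution.* By Steps 1 and 2, $f=1$ on all toll, hint, demand and balance examples. The gain of $R_t$ is now $m^*-2m(1-p_t)-V_t$. When $p_t=1$, inequality (1) gives
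$$|I_t|-e(I_t)\ge m^*-\theta m/2\ge(1-\rho)m .$$
Deleting one endpoint of each edge inside $I_t$ leaves the required independent set. ∎

In the reductions below, circuits sample from finite distributions after rounding the probabilities. Polynomially many bits of precision make the resulting error negligible. Asymptotic notation refers to $\tau\to0$ or $q\to0$.

**Proof of Lemma 4.** The list is accurate with probability at least $2/3$. In that case, Lemma 3 and Fact 2 give $z_t=1$ for every $t$ with $p_t=1$.

Now fix $t$ with $p_t=0$. Then $\mathcal D_Q$ depends on $w_t$ only through $\phi(w_t)$. Given that value, a circuit can draw the other inputs, build the graphs, sample the examples, run $\mathcal A$, and decode. It inverts $\phi$ whenever $z_t=1$.

With $Q$ hardwired, this circuit has size $\operatorname{poly}(1/\tau)=\operatorname{poly}(b)$. One-wayness gives $\Pr[z_t=1]\le\tau^2$ for small $\tau$. A union bound over $k\le1/\tau$ coordinates completes the proof. ∎

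**Proof of Theorem 1.** We have $k\asymp1/(m\tau)\to\infty$ and $\pi\asymp m\tau$.

*Approximate privacy.* Let $r$ be the largest integer with $C_0r^2\ln r\le k$, so that $r\asymp\sqrt{k/\ln k}$. Suppose that $8\epsilon\pi n\le r$.

Draw $u^1,\dots,u^r$ from Fact 1, independently of the $w_t$, and let $Q$ be uniform on them. Run $\mathcal A$ on $S\sim\mathcal D_Q^n$ and compute $z$. By Lemma 4 and Fact 1,
$$\Pr[\operatorname{Trace}(z)\ne\bot]\ge2/3-\tau-r^{-4}.\tag{4}$$

Fix $i$. Generate $S'$ with the same randomness as $S$, but with $u^i$ replaced by the zero string. The samples differ only at hint or demand examples that selected index $i$. The number of these is $\operatorname{Bin}(n,\pi/r)$. The run on $S'$ does not use $u^i$, so Fact 1 and Lemma 2 give
$$\Pr[\operatorname{Trace}(z)=i]\le e^{1/2}r^{-2}+e\,\delta/\epsilon .$$

The sum over $i$ is at most $2/r+3r\sqrt\tau$. This tends to zero, because $r\sqrt\tau=O(m^{-1/2})$, and so contradicts (4). Therefore, for small $\tau$,
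$$n>\frac{r}{8\epsilon\pi}=\Omega\Bigl(\frac{(m\tau)^{-3/2}}{\epsilon\sqrt{\ln(1/\tau)}}\Bigr)\ge\frac{\tau^{-3/2+\kappa}}{\epsilon}.$$

*Pure privacy.* Let $Q$ be the point mass at a uniformly random $u\in\{0,1\}^k$. Lemma 4 gives $\Pr[z=u]\ge1/2$.

Generate $S'$ with $u$ replaced by the zero string. It differs from $S$ in at most $\operatorname{Bin}(n,\pi)$ positions. On $S'$, the string $z$ is independent of $u$, so it equals $u$ with probability $2^{-k}$. Lemma 2 gives $1/2\le e^{4\epsilon\pi n}2^{-k/2}$. Hence
$$n=\Omega\Bigl(\frac{k}{\epsilon\pi}\Bigr)=\Omega\Bigl(\frac{(m\tau)^{-2}}\epsilon\Bigr)\ge\frac{\tau^{-2+\kappa}}\epsilon .\qquad∎$$

**Proof of Corollary 1.** We may assume $\kappa<1/10$. Put $a=n^{-2/5-\kappa}$. If $\alpha,\epsilon<a$, the learner is $(a,1/2)$-accurate and $(a,1/n)$-DP. With $\tau=a/2$ and $n$ large, we have $1/n\le a\sqrt\tau$, $n\ge1/\tau$ and $n^c\le\tau^{-3c}$. Theorem 1 gives
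$$n\ge a^{-5/2+\kappa}=n^{1+2.1\kappa-\kappa^2}>n,$$
a contradiction. ∎

**Proof of Theorem 2.** We may assume $\kappa<1-a$. Set $b=\lceil\tau^{-a-\kappa/4}\rceil$ and $m=\lceil\tau^{-a-\kappa/2}\rceil$, so that $k\to\infty$. Draw $\phi$ from Assumption 1 and independent uniform $w_1,\dots,w_k\in\{0,1\}^{2b}$.

The circuit testing $\phi(w)=\phi(w_t)$ has size $b^{1+o(1)}$, so Fact 2 applies with this $m$. Build $\Gamma_t$ and $W_t$ as before, and let $Q$ be the point mass at the all-ones string.

With probability at least $2/3$, decoding the learner's list gives a preimage $w_t'$ of every $\phi(w_t)$. Given $\phi$ and any one $w_t$, the whole experiment is a circuit of size $\exp(O(\tau^{-a}))$. This is at most $2^{b^c}$ for some fixed $c<1$. By Assumption 1 and a union bound, $w_t'=w_t$ for all $t$ with probability at least $1/2$.

Now generate $S'$ with $u$ replaced by the zero string. This sample and the decoder depend only on $\phi$ and the values $\phi(w_t)$. From these $bk$ bits, the $2bk$ uniform bits of $(w_1,\dots,w_k)$ can be guessed with probability at most $2^{-bk}$. Lemma 2 gives $1/2\le e^{4\epsilon\pi n}2^{-bk/2}$. Thus
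$$n=\Omega\Bigl(\frac{b}{\epsilon m^2\tau^2}\Bigr)=\Omega\Bigl(\frac{\tau^{-2+a+3\kappa/4}}\epsilon\Bigr)\ge\frac{\tau^{-2+a+\kappa}}\epsilon .\qquad∎$$

**Proof of Proposition 1.** Let $M$ be the matrix and put $\chi_{ij}=(M_{ij}-q)/\sqrt{q(1-q)}$. Products of distinct $\chi_{ij}$ form an orthonormal basis under the null. By Cauchy–Schwarz, it suffices to show that the squared planted means of the nonconstant products of degree at most $q^{-\kappa/2}$ sum to $O(q)$.

Let $\zeta_i=\mathbf 1\{i\text{ is core}\}/\pi-1$. Given the row and column types, the mean of $\chi_{ij}$ is $\zeta_i\sqrt{q/(1-q)}$ if $j$ is hidden, and zero otherwise. Moreover, $\mathbb E\zeta_i=0$ and $|\mathbb E\zeta_i^l|\le\pi^{1-l}$ for $l\ge2$.

Fix a set of $b\le q^{-\kappa/2}$ columns. For small $q$ we have $2qb/\pi^2\le1$. The products involving exactly these columns contribute at most
$$\sigma^{2b}\Bigl(1+\sum_{l\ge2}\binom bl(2q)^l\pi^{2-2l}\Bigr)^n\le\sigma^{2b}\exp\Bigl(\frac{4nq^2b^2}{\pi^2}\Bigr)\le e^4\sigma^{2b}.$$
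Summing over column sets gives at most $e^4\sum_{b\ge1}(d\sigma^2)^b=O(q)$. ∎

**Proof of Theorem 3.** Suppose the learner uses at most $q^{-4/3+\kappa}$ examples. By ignoring extra examples, we may assume it uses exactly $n$. We build a distinguisher for a matrix $M$.

*The distinguisher.* Let $\mathcal P$ be the law on $\{0,1\}^{d+1}$ with $x_0=1$ and all other coordinates i.i.d. $\operatorname{Ber}(q)$.

1. Mark each column independently with probability $\sigma/(1+\sigma)$.
2. For each $i\le n$, draw $y_i\sim\operatorname{Ber}(1/3)$. If $y_i=1$, draw the features from $\mathcal P$. Otherwise use $x_0=1$ and row $i$ of $M$, with the marked columns set to zero.
3. Run the learner to obtain $f$.
4. By sampling from $\mathcal P$, estimate every $\beta_j=\Pr_{\mathcal P}[f(x)=1\mid x_j=1]$, $j\in[d]$, to within $0.1$, with total failure probability $o(1)$. Let $C$ contain the columns whose estimate is at least $0.7$.
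5. Accept if $|C|\le6/q$ and some set of at most $2\pi n$ rows of $M$ contains at least $n/8000$ ones in the columns of $C$.

Step 5 is checked by sorting the rows, so the distinguisher has size $\operatorname{poly}(1/q)$.

*Null case.* For fixed sets of rows and columns of the allowed sizes, the number of ones is binomial with mean at most $12\pi n$. For small $q$, it reaches $n/8000$ with probability at most $2^{-n/8000}$. There are at most $(d+1)^{6/q}(n+1)^{2\pi n}=e^{o(n)}$ choices of the two sets. The acceptance probability is therefore $o(1)$.

*Planted case: $C$ is small and contains the marked columns.* Let $\Sigma$ be the set of columns that are marked or hidden. With probability $1-o(1)$,
$$\frac1{400q}\le|\Sigma|\le\frac1{100q}.$$
Condition on such a $\Sigma$. A column is marked with the same probability that it is hidden and unmarked. So the marked columns form a uniformly random subset of $\Sigma$. Given that subset, the examples are i.i.d., and $f$ is accurate with probability at least $2/3$.

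Suppose that $f$ is accurate and the estimates are correct. A marked group has mass $q/3=\gamma$ and contains only positive examples. Hence $\beta_j\ge0.95$ for each marked $j$, and $j\in C$.

The features of negative examples are within total variation $\pi+q|\Sigma|\le1/50$ of $\mathcal P$. Put $\beta=\Pr_{\mathcal P}[f(x)=1]$. Accuracy on the group $x_0=1$ gives
$$\frac{1-\beta}3+\frac23\Bigl(\beta-\frac1{50}\Bigr)\le\frac13+\frac1{20},$$
so $\beta\le0.19$. Bessel's inequality under $\mathcal P$ gives $\sum_jq(\beta_j-\beta)^2\le1$. Every $j\in C$ has $\beta_j\ge0.6$, and so $|C|\le6/q$.

*Planted case: privacy forces hidden columns into $C$.* Let $E$ be the event that $C\cap\Sigma$ differs from the marked set in at most $|\Sigma|/10$ columns. Form $S'$ by setting all columns of $\Sigma$ to zero in the negative examples. This changes only examples that came from core rows.

Given $\Sigma$, the sample $S'$ is independent of the marked set. On $S'$, Hoeffding's inequality bounds the probability of $E$ by $e^{-0.32|\Sigma|}$. The set $C$ is a post-processing of the learner's output, so Lemma 2 gives
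$$\Pr[E]\le\exp\bigl(4\pi n-0.16|\Sigma|\bigr)=o(1),$$
because $\pi n\le q^{-1+\kappa}$.

Thus, with probability at least $2/3-o(1)$, we have $|C|\le6/q$ and $C$ contains at least $1/(4000q)$ hidden columns. By Chernoff bounds, with probability $1-o(1)$ there are at most $2\pi n$ core rows and every hidden column has at least $qn/2$ ones. All those ones lie in core rows, so the distinguisher accepts. Its advantage is at least $2/3-o(1)$, contradicting Conjecture 1. ∎

### A.3 Missing Proofs in Section 4

**Proof of Theorem 4.** *Privacy.* Replacing an example changes each log-weight by at most $8\Lambda/(\tau n)$. Each round is therefore $16\Lambda/(\tau n)$-DP. Basic composition gives $\epsilon_0$-DP when $n\ge16\Lambda T/(\tau\epsilon_0)$. Advanced composition (Dwork and Roth, 2014) gives $(\epsilon_0,\delta_0)$-DP when $n\ge16\Lambda\sqrt{8T\ln(1/\delta_0)}/(\tau\epsilon_0)$.

*Full blocks make progress.* Consider a block of length $s$ that decreases $L_n$ by at most $s\tau/16$. Its weight is at most $e^{-\Lambda s/2}$ times that of the empty block. A round selects such a block with probability at most $(Ne^{-\Lambda/2})^s\le1/(20T)$.

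*Short blocks leave no large gap.* Fix $(g,h)$. Suppose that $|B|<s$ and $\operatorname{gap}_n([B,f];g,h)>\tau/4$. Then $(g,h,B)$ is an allowed block, and its weight is at least $e^\Lambda$ times that of $B$. The map $B\mapsto(g,h,B)$ is injective, so all such $B$ together have probability at most $e^{-\Lambda}$. A union bound over pairs gives $Ne^{-\Lambda}\le1/(20T)$.

With probability at least $0.9$, neither kind of block is ever selected. In that case, $T$ full blocks would decrease $L_n$ by more than $1$, which is impossible. So the algorithm stops at a short block, and every empirical gap is at most $\tau/4$.

For $n$ as in the theorem, Lemma 1 applies. With probability at least $0.8$, we obtain $\operatorname{gap}(f;g,h)\le\tau/4+\alpha P(g)/2\le\alpha P(g)$ whenever $P(g)\ge\gamma$. ∎

**Proof of Theorem 5.** *Privacy.* The output is determined by the acceptance bits. Fix neighboring samples whose differing examples have features $x$ and $x'$. Call a test *relevant* if $Z_j\cap g$ contains $x$ or $x'$. Relevance is determined by the earlier bits, and other tests have the same law under both samples. On every transcript, at most $2KJ$ relevant tests accept.

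Consider a relevant test with acceptance bit $Y$. Let $p$ be its conditional acceptance probability under the first sample. The noise is logistic, so the two log-odds differ by some $\omega$ with $|\omega|\le3\eta$. The log-likelihood ratio of this bit is
$$\mathcal L=\omega Y+\ln(1-p+pe^{-\omega})\le\omega(Y-p)+p\omega^2 .$$

Put $\beta=2\ln(1/\delta_0)/\epsilon_0\ge1$ and $\chi=3\eta\beta=1/(10\sqrt{2KJ})$. Then $v=\beta\omega-5\chi^2$ satisfies $|v|\le3\chi/2$. Using $e^v-1\le v+v^2$, and conditioning on the earlier bits,
$$\mathbb E\exp(\beta\mathcal L-5\chi^2Y)\le\exp\bigl(p(\beta\omega^2-5\chi^2+v^2)\bigr)\le1 .$$

Iterating over the tests gives $\mathbb E\exp(\beta\sum\mathcal L)\le\exp(10\chi^2KJ)=e^{1/20}$. By Markov's inequality, the total privacy loss exceeds $\epsilon_0$ with probability at most $e^{1/20}\delta_0^2\le\delta_0$. The algorithm is therefore $(\epsilon_0,\delta_0)$-DP.

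*Accuracy.* There are at most $JnN$ tests. For $n$ as in the theorem, $\eta\lambda\ge2\ln(20JnN)$. This implies $\lambda>2$, and with probability at least $0.9$ every noise variable satisfies $|\xi|\le\lambda/2$. Assume this event.

Let $n_j$ be the number of examples in $X_j$. Track their total loss during layer $j$, freezing each example's loss immediately after the update that removes it from $Z_j$. This total starts at most $n_j$ and stays nonnegative. Each acceptance decreases it by at least
$$\frac\lambda2+\frac\alpha8\,\#\{i:x_i\in Z_j\cap g\}.$$

Consequently there are fewer than $n$ acceptances, and the layer ends with a scan that accepts nothing. Moreover, the counts in the display sum to at most $8n_j/\alpha$. Each example in $X_{j+1}$ is counted $K$ times, so $n_{j+1}\le n_j/2$. Hence $n_{J+1}=0$, and every example lies in exactly one final set $Z_j$.

In the last scan of each layer, every tested sum is at most $3\lambda/2$. Adding over layers gives
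$$\operatorname{gap}_n(f;g,h)\le\frac\alpha8P_n(g)+\frac{3J\lambda}{2n}=\frac\alpha8P_n(g)+\frac\tau4 .$$

By a Chernoff bound, with probability at least $0.99$, we have $P_n(g)\le2P(g)$ for all groups of mass at least $\gamma$. Their empirical gaps are then at most $\alpha P(g)/2$. Lemma 1 completes the proof, with total success probability at least $0.79$. ∎
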